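# Agnostic Distributed Learning Needs Interaction, but Very Little

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties can learn a classifier with excess error $\epsilon$ on their pooled data if one sends the other about $1/\epsilon^2$ random examples. For a fixed hypothesis class, the best published lower bound is only about $1/\epsilon$, even for protocols with a single message. We show that the number of messages determines which exponent is right. For one message, the worst-case exponent over classes of VC dimension $d$ is $2-\Theta(1/d)$, even when the learner is randomized and improper. In contrast, every VC class can be learned with $r$ messages and communication $\tilde O_d(\epsilon^{-1/(1-2^{-r})})$. A single reply therefore lowers the exponent to at most $4/3$, and $O(\log\log(1/\epsilon))$ messages reach the optimal exponent $1$.

## 1 Introduction

When training data are split between two sites, the simplest way to cooperate is for one site to send a summary. The summary may be a subsample, a trained model, or soft labels on public inputs. If some hypothesis fits all of the data, a summary of $\tilde O(d/\epsilon)$ examples suffices for error $\epsilon$, where $d$ is the VC dimension. With noisy labels, the same method needs $O(d/\epsilon^2)$ examples (Daumé et al., 2012a).

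How much of this increase is necessary has remained open. Kane et al. (2019) gave an agnostic protocol of cost $\tilde O_d(\epsilon^{-2+2/(d+1)})$, proved a lower bound of $\tilde\Omega(1/\epsilon)$, and asked whether their upper bound has the right dependence on $\epsilon$. The difficulty is that an *improper* learner may output a classifier outside the class. It need not determine the loss of any hypothesis, and it can often exploit the fluctuations that a lower bound construction uses to hide the best one.

We answer the question for randomized improper protocols, both with and without interaction. In Sec. 3 we prove that one message requires $\epsilon^{-2+O(1/d)}$ communication. In Sec. 4 we give a protocol whose exponent falls rapidly with the number of messages. The table shows the resulting exponents of $1/\epsilon$ for the worst class of VC dimension $d$.

| Messages | Previous bounds | This paper |
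|---|---|---|
| $1$ | between $1$ and $2-\frac{2}{d+1}$ | $2-\Theta(1/d)$ |
| $r\ge 2$ | between $1$ and $2-\frac{2}{d+1}$ | at most $1+\frac{1}{2^r-1}$ |
| $O(\log\log\frac1\epsilon)$ | between $1$ and $2-\frac{2}{d+1}$ | exactly $1$ |

**Related work.** Balcan et al. (2012) and Daumé et al. (2012b) used boosting to learn realizable samples with communication logarithmic in $1/\epsilon$. Similar savings are possible under noise if the error may be a constant multiple of the optimum (Balcan et al., 2012; Chen et al., 2016), or if the best hypothesis makes few mistakes (Filmus et al., 2022). We allow neither relaxation. Huang and Yi (2014) proved lower bounds for computing $\epsilon$-approximations, which an improper learner need not compute. Gopalan et al. (2025) used interaction to improve $1/\epsilon^2$ to $1/\epsilon$ for a different task, estimating one expectation.

Several of our tools have earlier sources. Barnes et al. (2020) bounded the Fisher information carried by a short message. Our lower bound splits a score into parts and applies a bound of this kind to each part, under different side information. Our protocol uses entropy-regularized models of a dataset (Trevisan et al., 2009; Hardt et al., 2012), coding with side information (Wyner and Ziv, 1976; Braverman and Rao, 2011; Li and Anantharam, 2021), and coordinated sampling (Brewer et al., 1972). It scales down an unbiased correction to control variance, as Dao et al. (2021) do in distillation. Its accuracy schedule comes from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

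## 2 Distributed Learning Background

Alice and Bob hold arbitrary finite samples from $\mathcal X\times\{\pm1\}$, whose sizes are known to both. Let $\mu_A$ and $\mu_B$ be their counting measures divided by the total sample size, and write $\mu[g]=\sum_z\mu(z)g(z)$. A possibly randomized classifier is a function $f:\mathcal X\to[-1,1]$. Its loss is
$$
L(f)=L_A(f)+L_B(f),\qquad L_A(f)=\mu_A\!\left[\tfrac{1-yf(x)}2\right],\quad L_B(f)=\mu_B\!\left[\tfrac{1-yf(x)}2\right].
$$

**Protocols.** As in Kane et al. (2019), sending one bit or one example from one's own sample costs one unit. The parties share random coins, and computation is unrestricted. In an *$r$-message* protocol they alternate, starting with Alice. The recipient of the last message outputs $f$ and may use his or her own data to do so. A *one-way* protocol has $r=1$. A protocol *$\epsilon$-learns* a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ if, on every input,
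$$
L(f)\le\min_{h\in\mathcal H}L(h)+\epsilon\qquad\text{with probability at least }2/3 .
$$

We write $d$ for the VC dimension and $d^*$ for the dual VC dimension, which satisfies $d^*<2^{d+1}$ (Assouad, 1983). The notation $\tilde O_d$ hides powers of $\log(1/\epsilon)$ and constants that depend on $d$.

## 3 One-Way Learning as Offset Estimation

Our lower bound reduces one-way learning to a question about a single number. Bob's labels will nearly cancel Alice's on a region that only he knows, and he must find the sign of the remaining offset.

**Technical definitions.** Let $\mathcal X_k=(\mathbb F_2^k)^k$. A *character* of $\mathbb F_2^k$ is a function $x\mapsto(-1)^{\langle a,x\rangle}$. For a tuple $\chi=(\chi_1,\dots,\chi_k)$ of characters, let
$$
R_\chi=\{x\in\mathcal X_k:\chi_1(x_1)=\dots=\chi_k(x_k)=1\}.
$$
The class $\mathcal A_k$ contains the constant $-1$ and, for each $\chi$, the classifier that is positive exactly on $R_\chi$.

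**Theorem 1 (One-way lower bound).** *Let $\epsilon$ be sufficiently small and $k=\lceil2\sqrt{\log_2(1/\epsilon)}\rceil$. Every one-way protocol that $\epsilon$-learns $\mathcal A_k$ has cost at least*
$$
\epsilon^{-2}\,2^{-O(\sqrt{\log(1/\epsilon)})}.
$$
*This holds even if both samples are promised to have the uniform marginal on $\mathcal X_k$.*

Thm. 1 is proved in App. B. Examples and hypotheses here take only $O(\log(1/\epsilon))$ bits to describe, and the unlabeled data are public. Even so, no model or collection of soft labels is polynomially more efficient than a random subsample.

**Why summaries fail.** In the hard instance, Alice's mean label is a sum of independent random fields, one for each prefix $(x_1,\dots,x_j)$. If she reports individual labels, independent noise masks the offset. If she averages over a subtree to remove this noise, the average includes points outside $R_\chi$, where Bob cannot cancel her field. The proof shows that arbitrary encodings face the same obstacle.

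The class in Thm. 1 grows as $\epsilon$ shrinks. Our next result, proved in App. C, removes this dependence.

**Theorem 2 (One-way lower bound for a fixed class).** *For each $d\ge20$ there is a class of VC dimension at most $d$ for which every one-way $\epsilon$-learning protocol has cost at least $\epsilon^{-2+32/(d-3)+o(1)}$ as $\epsilon\to0$.*

The upper bound of Kane et al. (2019) uses $\epsilon$-approximations, and Alice can send hers in one message. The worst-case one-way exponent therefore lies between $2-\frac{32}{d-3}$ and $2-\frac2{d+1}$.

## 4 Enhancing Learning with Interaction

We now show how a reply helps. Once the parties agree on a set of hypotheses with similar losses, those losses become cheaper to transmit. Sharper estimates then shrink the set further.

### 4.1 Combating sampling costs with paired teachers

Suppose that all surviving hypotheses have losses within $G$ of one another. Alice fits a smooth generative model, her *teacher*, and draws a large synthetic sample from it. She sends a hash of this sample. Bob fits a teacher to his own data with the labels reversed, and uses it as a plug-in estimate of hers. If the teachers are close in relative entropy, he can invert the hash.

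If the teachers are far apart, an exact identity shows that their difference is correlated with the pooled labels. Bob estimates this difference without bias from a small coordinated sample of their coefficients. He then scales it down and adds it to a mixture of surviving hypotheses. The resulting classifier is at least as good as every survivor.

**Lemma 3 (One-message transfer).** *Let $\mathcal X$ and $\mathcal H$ be finite, let $0<s\le G\le1$ and $0<\eta<1$, and set $\Lambda=c_0\log(2|\mathcal X||\mathcal H|/(s\eta))$ for a large universal constant $c_0$. Suppose both parties know a nonempty $\mathcal G\subseteq\mathcal H$ with $|L(h)-L(h')|\le G$ for all $h,h'\in\mathcal G$. Alice can compute a vector $\hat L_A\in\mathbb R^{\mathcal G}$ and send $O(\Lambda^8G/(\eta s^2))$ bits so that, with probability at least $1-\eta$, Bob correctly declares one of two outcomes.*

- **Delivery.** *He has recovered $\hat L_A$, and $|\hat L_A(h)-L_A(h)|\le s$ for all $h\in\mathcal G$.*
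- **Improvement.** *He has found a classifier $f$ with $L(f)\le\min_{h\in\mathcal G}L(h)$ that can be described in $O(\Lambda^8G/s^2)$ bits.*

*The same holds with the roles exchanged.*

App. D contains the proof. Compared with the $1/s^2$ cost of sampling, the lemma saves a factor of $G$.

### 4.2 Combating a wide loss range with elimination

Estimates of accuracy $s$ let the parties discard all hypotheses that are not $O(s)$-optimal. With a budget of $C$ per message, Lemma 3 then improves the accuracy from $s$ to about $\sqrt{s/C}$. Iterating gives our upper bound.

**Theorem 4 (Learning with few messages).** *Let $\mathcal H$ have VC dimension $d\ge1$, let $\epsilon\le1/2$, and let $1\le r\le r_*:=1+\lceil\log_2\log_2(8/\epsilon)\rceil$. There is an $r$-message protocol that $\epsilon$-learns $\mathcal H$ with cost*
$$
O\!\left(\Lambda_{\mathcal H}^9\,\epsilon^{-1/(1-2^{-r})}\right),\qquad
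\Lambda_{\mathcal H}=\min\left\{d(d^*+1)\log\tfrac d\epsilon,\ \log\tfrac{|\mathcal X||\mathcal H|}\epsilon\right\}.
$$
*For $r=r_*$ the cost is $O(\Lambda_{\mathcal H}^9/\epsilon)$. With two more messages and the same order of cost, the output can be made $\{\pm1\}$-valued and determined by the transcript.*

The proof is in App. E. For $\mathcal A_k$ we have $\Lambda_{\mathcal H}=O(\log(1/\epsilon))$. This class thus needs $\epsilon^{-2+o(1)}$ communication with one message and at most $\tilde O(\epsilon^{-4/3})$ with two. For $d\ge52$, the fixed class of Thm. 2 also separates one message from two by a polynomial factor.

Further interaction cannot lower the exponent below $1$. App. F checks that the disjointness argument of Kane et al. (2019) extends to our output convention.

**Proposition 5 (Limit of interaction).** *Every protocol that $\epsilon$-learns singletons over $\mathbb N$ has cost $\Omega(1/(\epsilon\log(1/\epsilon)))$, regardless of the number of messages.*

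## 5 Conclusion

A single message can improve on sampling only by $O(1/d)$ in the worst-case exponent, whereas $O(\log\log(1/\epsilon))$ messages give a quadratic improvement for every VC class. Several questions remain. We have not determined the constant in the one-way exponent $2-\Theta(1/d)$, and we do not know whether Thm. 4 is tight for any fixed $r\ge2$. Our protocol is randomized, improper, and not computationally efficient. It gives no upper bound for deterministic or proper protocols.

## References

- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.
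- K. Brewer, L. Early, S. Joyce. Selecting several samples from a single population. *Australian Journal of Statistics*, 1972.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. *AISTATS*, 2016.
- T. Dao, G. Kamath, V. Syrgkanis, L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.
- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Protocols for learning classifiers on distributed data. *AISTATS*, 2012a.
- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012b.
- Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. *ICML*, 2022.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv preprint, 2025.
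- M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.
- D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Z. Huang, K. Yi. The communication complexity of distributed $\epsilon$-approximations. *FOCS*, 2014.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Information Theory*, 2021.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
- P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields*, 2003.
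- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Information Theory*, 1976.

## A Standard tools

Logarithms are natural unless marked otherwise.

**Lemma 6 (Conditional Gaussian means).** *Let $W$ be a standard Gaussian vector independent of $U$. Let $M$ be a function of $(W,U)$ that takes at most $2^C$ values. Then $\mathbb E\|\mathbb E[W\mid M,U]\|_2^2\le2C$.*

**Proof.** Fix $U$. If a value of $M$ has probability $p$ and conditional mean $m$, Jensen's inequality gives $pe^{\|m\|^2}\le\mathbb Ee^{\langle m,W\rangle}=e^{\|m\|^2/2}$. Hence $\|m\|^2\le2\log(1/p)$. Average over the values of $M$. ∎

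**Lemma 7 (Decoding with side information).** *Alice knows a distribution $P$ on a countable set and Bob knows a distribution $P'$. Given $b\ge0$ and $\eta\in(0,1)$, Alice can draw $\omega\sim P$ and send $O((b+1)/\eta)$ bits, after which Bob outputs an element or declares failure. He outputs a wrong element with probability at most $\eta$. If $\mathrm{KL}(P\|P')\le b$, he outputs $\omega$ with probability at least $1-3\eta$.*

**Proof.** Give each element $z$ a public independent variable $e_z\sim\mathrm{Exp}(1)$. Alice takes $\omega=\arg\min_z e_z/P(z)$. Then $\omega\sim P$, and the minimum is $\mathrm{Exp}(1)$. Put $K=e^{(b+1)/\eta}/\eta$. She sends a public random hash of $\omega$ of length $\lceil\log_2(K/\eta)\rceil$. Bob outputs the unique match in the list $\{z:e_z\le KP'(z)\}$ if there is one.

The list has expected size at most $K$, so a false match has probability at most $\eta$. If $\mathrm{KL}(P\|P')\le b$, then $\mathbb E_P(\log(P/P'))_+\le b+1$. By Markov's inequality, each of the bounds $P(\omega)/P'(\omega)\le e^{(b+1)/\eta}$ and $e_\omega/P(\omega)\le1/\eta$ fails with probability at most $\eta$. When both hold, $\omega$ is in the list. ∎

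We also use Bernstein's inequality for Poisson processes (see Reynaud-Bouret, 2003). Let $Y$ be the sum of a function $\psi$ over the points of a Poisson process. Suppose $|\psi|\le b$, and let $V$ be the integral of $\psi^2$ against the intensity. Then
$$
\Pr\left(|Y-\mathbb EY|>\sqrt{2Vt}+bt\right)\le2e^{-t}.\tag{1}
$$

## B Proof of Thm. 1: One-way lower bound

We prove a slightly more general statement, which App. C also uses. Fix an integer $Q\ge1$ and arbitrary maps $\varphi_\chi:\mathcal X_k\to[Q]$. Define a class $\mathcal A_{k,Q}$ on $\mathcal X_k\times[Q]$. It contains the constant $-1$ and, for each $\chi$, the classifier $h_\chi$ that is positive exactly on $\{(x,\varphi_\chi(x)):x\in R_\chi\}$. Thus $\mathcal A_{k,1}=\mathcal A_k$.

**Lemma 8.** *Let $k$ exceed a universal constant. Let $C$ be an integer with $1\le C\le2^{k^2/2-2k}/Q$, and let $\epsilon\le2^{-2k}/(Q\sqrt C)$. No one-way protocol whose message takes at most $2^C$ values $\epsilon$-learns $\mathcal A_{k,Q}$, even on samples with uniform marginals.*

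**Proof.** We define a distribution over inputs on which every deterministic protocol succeeds with probability less than $2/3$. The randomized case follows by fixing the coins.

**The input distribution.** Set $B=2^k$ and $\theta=1/(60k\sqrt{BC})$. Draw the following independently:

- uniform characters $\chi_1,\dots,\chi_k$ and a uniform sign $\sigma$;
- for $j=0,\dots,k$, an array $F_j(x_1,\dots,x_j)$ of independent standard Gaussians, so that $F_0$ is a scalar;
- an array $\xi(x)$, $x\in\mathcal X_k$, of independent standard Gaussians.

Let $R=R_\chi$, which has density $\rho\ge2^{-k}$ in $\mathcal X_k$. Put
$$
T(x)=\sum_{j=0}^kF_j(x_1,\dots,x_j),\qquad Y=T|_R-\theta\sigma .
$$
Define mean labels for Alice and Bob by
$$
a(x)=\frac{T(x)+\xi(x)}{k^2},\qquad
b(x)=\begin{cases}-Y(x)/k^2,&x\in R,\\-1,&x\notin R.\end{cases}
$$
Each party receives $\lceil1/\epsilon\rceil$ copies of every point $(x,q)$. Alice's copies are labeled so that their average is within $\epsilon$ of $a(x)$, clipped to $[-1,1]$. Bob's are labeled in the same way using $b(x)$.

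The Gaussians involved have variance at most $k+2$, and there are $2^{k^2}$ values of $x$. For large $k$, a union bound shows that clipping occurs with probability at most $0.01$.

Alice's message $M$ is a function of $T+\xi$. Bob's output is a function of $(\chi,M,Y)$.

**Bob cannot determine $\sigma$.** Let $\phi$ be any $\{0,1\}$-valued test, and set
$$
\pi(t)=\mathbb E\,\phi(\chi,M,T|_R+t).
$$
Put $\Delta_0=1$, $\Delta_j=\chi_1\cdots\chi_j$, and $n_j=\Delta_{j-1}-\Delta_j$. Consider the shift that adds $1$ to $F_0$, subtracts $n_j$ from $F_j$ for each $j\ge1$, and subtracts $\Delta_k$ from $\xi$.

By telescoping, this shift adds $\Delta_k$ to $T$. It therefore leaves $T+\xi$ and $M$ unchanged. Since $\Delta_k=1$ on $R$, it adds $1$ to $T|_R$. Differentiating the Gaussian density along this shift, conditionally on $\chi$, gives
$$
\pi'(t)=\mathbb E\Big[\phi(\chi,M,T|_R+t)\Big(F_0-\sum_{j=1}^k\langle F_j,n_j\rangle-\langle\xi,\Delta_k\rangle\Big)\Big].\tag{2}
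$$
Each inner product here is a sum over the index set of its array.

Fix $j\ge1$ and condition on $\chi_j$. The function $n_j$ equals $2\Delta_{j-1}$ where $\chi_j(x_j)=-1$ and vanishes elsewhere. Let $W$ be the restriction of $F_j$ to those entries. Let $U$ collect all the other Gaussian variables, and put $m=\mathbb E[W\mid M,U]$.

Since $R\subseteq\{\chi_j=1\}$, the test in (2) is a function of $(\chi,M,U)$. The characters other than $\chi_j$ are independent of $(W,U)$. The $j$th term of (2) is therefore at most $\mathbb E|\langle m,n_j\rangle|$ in absolute value, and $m$ is independent of $\chi_1,\dots,\chi_{j-1}$. Orthogonality of characters and Cauchy–Schwarz give
$$
\mathbb E_{\chi_1,\dots,\chi_{j-1}}\langle m,n_j\rangle^2
=4\sum_{x_1,\dots,x_{j-1}}\Big(\sum_{x_j:\chi_j(x_j)=-1}m(x_1,\dots,x_j)\Big)^2
\le2B\|m\|_2^2 .
$$
By Lemma 6, the $j$th term is at most $2\sqrt{BC}$ in absolute value.

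For the last term of (2), repeat this argument with $W=\xi$ and $U=(F_0,\dots,F_k)$. Now $\mathbb E_\chi\langle m,\Delta_k\rangle^2=\|m\|_2^2$, so the term is at most $\sqrt{2C}$. Altogether, for every $t$,
$$
|\pi'(t)|\le1+2k\sqrt{BC}+\sqrt{2C}\le3k\sqrt{BC}.
$$
Hence $|\pi(\theta)-\pi(-\theta)|\le0.1$. Any guess of $\sigma$ from $(\chi,M,Y)$ is thus correct with probability at most $0.55$.

**Bob cannot exploit $\xi$.** For an output $f$, let $g(x)\in[0,1]$ be the average of $(1+f(x,q))/2$ over $q$. Write $\mathbb E_x$ for the uniform average on $\mathcal X_k$.

Given $(F_0,\dots,F_k,\chi,\sigma)$, there are at most $2^C$ possible functions $g$, and this family does not depend on $\xi$. For each of them, $\mathbb E_x[\xi\,1_R\,g]$ is a centered Gaussian with variance at most $2^{-k^2}$. By a union bound, with probability at least $0.99$,
$$
|\mathbb E_x[\xi\,1_R\,g]|\le\zeta:=5\sqrt C\,2^{-k^2/2}\tag{3}
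$$
holds for all of these functions and also for $g\equiv1$. The hypothesis on $C$ gives $\zeta\le\theta2^{-k}/(8Q)$ for large $k$.

**A good classifier determines $\sigma$.** Assume that (3) holds and no clipping occurs. Ignore the rounding of label averages for now. Then
$$
L(-1)-L(f)=\tfrac12\mathbb E_x[(a+b)g].
$$
We have $a+b=(\xi+\theta\sigma)/k^2$ on $R$, and $a+b\le0$ elsewhere. Let $\bar g$ be the average of $g$ on $R$. It follows that
$$
L(-1)-L(f)\le\frac{\theta\sigma\rho\bar g+\zeta}{2k^2},\qquad
L(-1)-L(h_\chi)\ge\frac{\theta\sigma\rho/Q-\zeta}{2k^2}.
$$

Let Bob guess $\sigma=+1$ exactly when $\bar g\ge1/(2Q)$, and suppose this guess is wrong. Compare $f$ with $h_\chi$ if $\sigma=+1$, and with the constant $-1$ otherwise. In both cases the excess loss is at least
$$
\frac1{2k^2}\Big(\frac{\theta2^{-k}}{2Q}-2\zeta\Big)\ge\frac{2^{-3k/2}}{480k^3Q\sqrt C}\ge3\epsilon
$$
for large $k$. Rounding changes the excess loss by at most $\epsilon$, so the protocol fails. Its success probability is therefore at most $0.55+0.02<2/3$. ∎

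To prove Thm. 1, take $k=\lceil2\sqrt{\log_2(1/\epsilon)}\rceil$, so that $2^{k^2/2}\ge\epsilon^{-2}$. Lemma 8 applies with
$$
C=\lfloor2^{-4k}Q^{-2}\epsilon^{-2}\rfloor\tag{4}
$$
whenever this number is positive. Each unit of communication can be encoded in $O(k^2+\log Q)$ bits, so the cost is $\Omega(C/(k^2+\log Q))$. Setting $Q=1$ proves the theorem. ∎

## C Proof of Thm. 2: One-way lower bound for a fixed class

Let $t=\lfloor d/2\rfloor$ and $Q_k=\lfloor2^{2k^2/(t-1)}\rfloor+1$. Choose all values $\varphi_\chi(x)\in[Q_k]$ independently and uniformly.

Given $t$ distinct points and $t$ distinct tuples $\chi$, the probability that all $t$ hypotheses are positive on all $t$ points is at most $Q_k^{-t^2}$. There are at most $(2^{2k^2}Q_k)^t$ such choices. Since $Q_k^{t-1}>2^{2k^2}$, some choice of the maps has no such configuration.

If $2t$ points were shattered, any $t$ of them would be labeled positive by at least $2^t\ge t$ hypotheses. So this choice of $\mathcal A_{k,Q_k}$ has VC dimension less than $2t\le d$.

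Take the union of these classes over $k$, on disjoint domains, and extend each hypothesis by $-1$. A shattered set lies within one domain, so the union has VC dimension at most $d$. For the value of $k$ used in (4),
$$
Q_k^2=\epsilon^{-16/(t-1)+o(1)}.
$$
Since $t-1\ge(d-3)/2$, the bound following (4) gives the result. ∎

## D Proof of Lemma 3: One-message transfer

### D.1 Corrections and damping

Fix a public $h_0\in\mathcal G$. Recode each label as $y=+1$ if $h_0$ misclassifies the example and $y=-1$ otherwise. Let $\mathcal Z=\mathcal X\times\{\pm1\}$. For $g:\mathcal X\to\mathbb R$, define
$$
\alpha(g)=\mu_A[yg],\qquad\beta(g)=-\mu_B[yg],\qquad w=\alpha-\beta .
$$
Then $|w(g)|\le\|g\|_\infty$. If $g$ takes values in $[0,1]$, then
$$
L\big(h_0(1-2g)\big)=L(h_0)-w(g).
$$
Call such a $g$ *winning* if $w(g)\ge G$. A winning function gives a classifier with the loss required for the improvement outcome.

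Let $D_h=1\{h\ne h_0\}$, so that $|w(D_h)|\le G$ for $h\in\mathcal G$. Let $\mathcal M$ be the convex hull of these functions. It contains $D_{h_0}=0$. Define
$$
\|u\|=\min\{a\ge0:\ |u|\le a(m+G)\text{ pointwise for some }m\in\mathcal M\}.
$$
Since $\mathcal M$ is convex, this is a norm. It is monotone in $|u|$, and $\|m\|\le1$ for $m\in\mathcal M$.

**Lemma 9 (Damping).** *If $u\ne0$ and $w(u)\ge20G\|u\|$, then Bob can construct from $u$ a function*
$$
g=\frac14\Big(\hat m+G+\frac u{2\|u\|}\Big)
$$
*with values in $[0,1]$ and $w(g)\ge2G$. Here $\hat m$ is an average of $O(\Lambda/G)$ functions $D_h$.*

**Proof.** Let $m$ attain the norm of $u$. Average $\lceil8\Lambda/G\rceil$ independent draws from a distribution on $\{D_h\}$ with mean $m$. Chernoff's bound and a union bound show that, with positive probability, $\hat m(x)\ge m(x)/2$ wherever $m(x)\ge G$. Bob picks such an average. Then
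$$
\hat m+G\ge\frac{m+G}2\ge\frac{|u|}{2\|u\|},
$$
so $0\le g\le1$. Also $w(\hat m+G)\ge-2G$, so $w(g)\ge(-2G+10G)/4=2G$. ∎

### D.2 Layers

Alice first partitions the domain according to how often the survivors disagree with $h_0$. Put $N=\lceil1/G\rceil$ and $n_0=0$. For $t=0,\dots,N-1$, choose $h_{t+1}\in\mathcal G$ to maximize $\mu_A[D_h/(1+n_t)]$, and set $n_{t+1}=n_t+D_{h_{t+1}}$.

At each point, $\sum_tD_{h_{t+1}}/(1+n_t)$ is a harmonic sum and is at most $1+\log N\le\Lambda$. So for some $t<N$,
$$
\max_{h\in\mathcal G}\mu_A[D_h/(1+n_t)]\le\Lambda/N .
$$
Alice sends $h_1,\dots,h_t$, using $O(\Lambda/G)$ bits. They define at most $\Lambda$ nonempty layers
$$
\mathcal X_\ell=\{x:2^\ell\le1+n_t(x)<2^{\ell+1}\}.
$$

Fix a layer. Write $p=2^\ell/N\le1$ and $E_h=D_h1_{\mathcal X_\ell}$. Since $p1_{\mathcal X_\ell}\le n_t/N+G$ and $n_t/N\in\mathcal M$, we obtain
$$
\mu_A[E_h]\le2\Lambda p\quad\text{for all }h\in\mathcal G,\qquad\|1_{\mathcal X_\ell}\|\le1/p.\tag{5}
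$$

### D.3 Refining the estimates on one layer

Let $\eta'=\eta/(5\Lambda^2)$. Taking $c_0$ large ensures that $e^{-\Lambda}\le\eta'$.

**Lemma 10.** *Let $s/(12\Lambda)\le\delta\le\min\{1/2,\,2\Lambda p\}$ and $\max\{G,\delta\}\le M\le4$. Alice can compute estimates $\hat\alpha(h)$ and send $O(\Lambda^3M/(\eta'\delta^2))$ bits with the following guarantee. If $\max_h|w(E_h)|\le M$, then with probability at least $1-5\eta'$, Bob correctly declares one of two outcomes:*

- *he has recovered $\hat\alpha$, and $\max_h|\hat\alpha(h)-\alpha(E_h)|\le3\delta$;*
- *he has a winning function that can be described in $O(\Lambda^3M/\delta^2+\Lambda^2/G)$ bits.*

**Proof.** We construct the two teachers, relate their divergence to $w$, and then describe the two parts of the message.

**The teachers.** Let $\lambda=\Lambda/\delta$ and $\kappa=\delta/(2\Lambda p)$. For $i=(h,\sigma)\in I=\mathcal G\times\{\pm1\}$, write $E_i=E_h$ and $\sigma_i=\sigma$, and put
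$$
g_i(x,y)=(\sigma_iy+\kappa)E_i(x),\qquad t_i=\sigma_i\alpha(E_i),\qquad t_i'=\sigma_i\beta(E_i).
$$
Alice's teacher $v$ minimizes, over nonnegative measures on $\mathcal Z$,
$$
\Psi_t(v)=\sum_z\Big(v(z)\log(|\mathcal Z|v(z))-v(z)+\frac1{|\mathcal Z|}\Big)+\log\sum_ie^{\lambda(v[g_i]-t_i)} .
$$
This objective is strictly convex and coercive. Its minimizer is strictly positive and satisfies
$$
v(z)=\frac1{|\mathcal Z|}e^{-\lambda\sum_ic_ig_i(z)},\qquad
c_i=\frac{e^{\lambda(v[g_i]-t_i)}}{\sum_je^{\lambda(v[g_j]-t_j)}}.\tag{6}
$$
Bob defines $(v',c')$ in the same way from $t'$.

Every summand in the first part of $\Psi_t$ is nonnegative. The second part is nonnegative too, because the two residuals $v[g_i]-t_i$ that belong to $h$ sum to $2\kappa v[E_h]\ge0$. The same holds for $\Psi_{t'}$.

By (5), $\mu_A[g_i]-t_i\le\delta$ and $\mu_A[g_i]-t_i'\le\delta+1$. Comparing each teacher with $\mu_A$, and using $1+\log(|\mathcal Z||I|)\le\Lambda$, gives
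$$
\Psi_t(v)\le2\Lambda,\qquad\Psi_{t'}(v')\le2\Lambda+\lambda\le3\lambda .
$$
The first bound implies that, for every $h$,
$$
|v[yE_h]-\alpha(E_h)|\le2\delta,\qquad v[E_h]\le4\Lambda p.\tag{7}
$$
It also places all of Alice's residuals in $[-2\delta,2\delta]$, so $c_i\ge e^{-5\Lambda}$ for every $i$.

The two bounds further give $v(z),v'(z)\le8\lambda$, since the summand at $z$ is at least $v(z)$ when $v(z)\ge e^2$. For large $c_0$ we have $\log(8\lambda|\mathcal Z|)\le\Lambda$. Applying (6) with both values of $y$ therefore yields
$$
\Big|\sum_ic_i\sigma_iE_i\Big|\le\kappa\sum_ic_iE_i+\delta1_{\mathcal X_\ell},
$$
and likewise for $c'$. Define the correction
$$
u=\sum_i(c_i'-c_i)\sigma_iE_i .
$$
By (5),
$$
\|u\|\le2(\kappa+\delta/p)\le4\delta/p.\tag{8}
$$

**The divergence identity.** For positive vectors, let $J(a,b)=\sum(a-b)\log(a/b)\ge0$. From (6) and $\sum_i(c_i-c_i')=0$,
$$
\begin{aligned}
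J(v,v')&=-\lambda\sum_i(c_i-c_i')\,(v-v')[g_i],\\
J(c,c')&=\lambda\sum_i(c_i-c_i')\big((v-v')[g_i]-\sigma_iw(E_i)\big).
\end{aligned}
$$
Adding these equations gives
$$
J:=J(v,v')+J(c,c')=\lambda\,w(u).\tag{9}
$$
Set $J_0=10^6\Lambda M/p$. The first part of the message handles $J\le J_0$, and the second handles $J>J_0$.

**First part: a synthetic sample.** Let $n=64\Lambda^2p/\delta^2$. Let $P$ be the law of independent counts $N_z\sim\mathrm{Poisson}(nv(z))$, and define $P'$ from $v'$ in the same way. Alice draws from $P$ and transmits by Lemma 7, with divergence bound $nJ_0$ and error parameter $\eta'$. This takes $O(\Lambda^3M/(\eta'\delta^2))$ bits. Her estimates are
$$
\hat\alpha(h)=\frac1n\sum_{z=(x,y)}N_z\,yE_h(x).
$$
Apply (1) with $t=2\Lambda$, using (7). Except with probability $2e^{-2\Lambda}$,
$$
|\hat\alpha(h)-v[yE_h]|\le\sqrt{16\Lambda^2p/n}+2\Lambda/n\le\delta .
$$
In that case $|\hat\alpha(h)-\alpha(E_h)|\le3\delta$.

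Moreover,
$$
\mathrm{KL}(P\|P')\le\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=nJ(v,v').
$$
If $J\le J_0$, Bob therefore decodes correctly with probability at least $1-3\eta'$. For every $J$, he decodes wrongly with probability at most $\eta'$. He uses the second part only if decoding fails, so we analyze that part assuming $J>J_0$.

**Second part: a coordinated sample.** Let $\tau=\Lambda^2M/\delta^2$. Alice rounds each $c_i$ down to a power $\tilde c_i$ of $1-\delta$. For each $i$, the parties share an independent unit-rate Poisson process on $(0,\infty)$. Alice sends $(i,\tilde c_i)$ whenever process $i$ has a point in $(0,\tau\tilde c_i]$, stopping after $3\tau$ entries. Each entry takes $O(\Lambda)$ bits.

Bob gives a point $U$ of process $i$ the weight
$$
\psi_i(U)=\begin{cases}
\dfrac{\min\{c_i',2\tilde c_i\}-\tilde c_i}{\tau\tilde c_i},&U\le\tau\tilde c_i,\\[2mm]
2/\tau,&\tau\tilde c_i<U\le\tau c_i'/2,\\
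0,&\text{otherwise.}
\end{cases}
$$
The number of points in the first two cases is Poisson with mean at most $3\tau/2$. It is at most $3\tau$ except with probability $e^{-\Lambda}$. On that event Alice's list is complete, and Bob can compute every weight. Indeed, if $i$ is absent from the list, all points of process $i$ exceed $\tau\tilde c_i$, so he does not need $\tilde c_i$. He forms
$$
\hat u=\sum_i\sum_U\psi_i(U)\,\sigma_iE_i .
$$

We have $\int\psi_i=c_i'-\tilde c_i$ and $|\psi_i|\le2/\tau$. Rounding is the only source of bias, and
$$
\|\mathbb E\hat u-u\|\le\delta,\qquad|w(\mathbb E\hat u-u)|\le\delta M.\tag{10}
$$

Let $q_i=\int\psi_i^2$. If $c_i'\le2\tilde c_i$, then $\tau q_i=(c_i'-\tilde c_i)^2/\tilde c_i$. Otherwise $\tau q_i\le2c_i'$. In both cases, $\tau q_i\le24(\sqrt{c_i'}-\sqrt{\tilde c_i})^2$. Using $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ and $\sum_i(\sqrt{c_i}-\sqrt{\tilde c_i})^2\le\delta$, we get
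$$
q:=\sum_iq_i\le\frac{24}\tau\Big(\frac J2+2\delta\Big)\le\frac{24J}\tau.\tag{11}
$$

**The estimated correction keeps its correlation.** Write $K=Jp/(\Lambda M)$, so that $K>10^6$. By (9), $w(u)=KM\delta/p$.

The variable $w(\hat u)$ has variance at most $qM^2$ and jumps at most $2M/\tau$. By (1) and (11), except with probability $2e^{-2\Lambda}$, it deviates from its mean by at most
$$
2M\sqrt{q\Lambda}+\frac{4M\Lambda}\tau\le(10\sqrt K+4)\frac{M\delta}p .
$$
Together with (10), this gives
$$
w(\hat u)\ge\frac{KM\delta}{2p}.\tag{12}
$$

**The estimated correction has small norm.** Let $\nu=\sum_i(q_i/q)E_i$, with $\nu=0$ if $q=0$. Then $\|\nu\|\le1$, and $\hat u(x)$ has variance $q\nu(x)$. By (1), for each $x$, except with probability $2e^{-2\Lambda}$,
$$
|\hat u(x)-\mathbb E\hat u(x)|\le2\sqrt{q\Lambda\,\nu(x)}+\frac{4\Lambda}\tau1_{\mathcal X_\ell}(x).
$$
Since $\sqrt\nu\le(\nu+p1_{\mathcal X_\ell})/(2\sqrt p)$, (5) gives $\|\sqrt\nu\|\le1/\sqrt p$. Combining this with (8), (10), and (11),
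$$
\|\hat u\|\le\frac{5\delta}p+2\sqrt{\frac{q\Lambda}p}+\frac{4\Lambda}{\tau p}
\le(9+10\sqrt K)\frac\delta p\le19\sqrt K\,\frac\delta p .
$$
By (12),
$$
\frac{w(\hat u)}{\|\hat u\|}\ge\frac{\sqrt K\,M}{38}\ge20G .
$$
Lemma 9 now gives a function $g$ with values in $[0,1]$ and $w(g)\ge2G$.

**Description length and failure probability.** The function $g$ is specified by $h_0$, the layer, $\hat m$, and at most $3\tau$ weighted functions $E_i$. Since $\|\hat u\|\ge w(\hat u)/2\ge\delta^2$, each coefficient has absolute value $e^{O(\Lambda)}$. Rounding each coefficient to $O(\Lambda)$ bits and clipping to $[0,1]$ changes $g$ by at most $G$ pointwise. The result is winning and has the stated description length.

We applied (1) at most $|\mathcal G|+|\mathcal X|+1$ times, with total failure probability at most $e^{-\Lambda}$. Adding the probabilities of a decoding error and an overlong list gives at most $3\eta'+2e^{-\Lambda}\le5\eta'$. ∎

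### D.4 Combining the scales and layers

Lemma 10 needs a bound on $|w(E_h)|$, whereas Lemma 3 only bounds $|w(D_h)|$. Bob obtains the missing bound by decoding from coarse to fine.

On a layer with parameter $p$, put $a_0=\min\{1,2\Lambda p\}$. For each $a\in\{a_0,a_0/2,\dots\}$ that exceeds $s/(2\Lambda)$, Alice sends the message of Lemma 10 with $\delta=a/6$ and $M=2G+2a$. None of these parts depends on Bob, so together they form a single message.

Bob starts from $\hat\alpha=0$, which has error at most $a_0$ by (5). Given estimates with error at most $a$, he computes $\hat w(h)=\hat\alpha(h)-\beta(E_h)$ and proceeds as follows.

1. If some $\hat w(h)\ge G+a$, then $E_h$ is winning.
2. If some $\hat w(h)\le-2G-a$, then $D_h-E_h$ is winning.
3. Otherwise $\max_h|w(E_h)|\le2G+2a$. Lemma 10 then gives either a winning function or estimates with error at most $a/2$.

If he finds no winning function, he ends with Alice's final estimates on every layer, each with error at most $s/(2\Lambda)$. Alice also sends $L_A(h_0)$ to accuracy $s/2$. Since $L_A(h)=L_A(h_0)-\alpha(D_h)$, summing over layers gives $\hat L_A$ with error at most $s$.

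There are at most $\Lambda$ layers and at most $\Lambda$ scales per layer. The failure probability is therefore at most $5\eta'\Lambda^2=\eta$. On each layer the costs form a geometric sum. Using $s\le G$, the total cost is
$$
O\Big(\Lambda\cdot\frac{\Lambda^3}{\eta'}\cdot\frac{\Lambda^2G}{s^2}\Big)=O\Big(\frac{\Lambda^8G}{\eta s^2}\Big).
$$
This proves Lemma 3. ∎

## E Proof of Thm. 4: Learning with few messages

Set
$$
C=(8/\epsilon)^{1/(1-2^{-r})},\qquad s_j=C^{-(1-2^{-j})}.
$$
Then $s_1=C^{-1/2}$, $s_j/s_{j+1}^2=C$, and $s_r=\epsilon/8$. We describe $r$ stages of reports and then pack them into $r$ messages.

**Stage 1.** Each party reports two subsamples. The first has size $O(d/s_1^2)=O(dC)$ and approximates that party's loss on every $h\in\mathcal H$ to within $s_1$ (Talagrand, 1994). The second has size $O((d/\epsilon)\log(1/\epsilon))$, and any two hypotheses that agree on it disagree on at most an $\epsilon/4$ fraction of that party's sample (Haussler and Welzl, 1987). If $r=1$, Bob minimizes the estimated loss over $\mathcal H$ and we are done.

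Otherwise, let $\mathcal G_0$ contain one canonical hypothesis for each labeling that $\mathcal H$ induces on the union of the two second subsamples. Its best member $h^*$ satisfies
$$
L(h^*)\le\min_{h\in\mathcal H}L(h)+\epsilon/4 .
$$
Sauer's lemma gives $\log|\mathcal G_0|=O(d\log(d/\epsilon))$. Identify points that no member of $\mathcal G_0$ distinguishes. By Sauer's lemma for the dual class, at most $(|\mathcal G_0|+1)^{d^*}$ points remain. We apply Lemma 3 to this finite problem with $\eta=1/(20r)$, so that $\Lambda=O(\Lambda_{\mathcal H})$.

**Later stages.** The two stage-$j$ reports give a common estimate $\hat L_j$ of $L$ on $\mathcal G_{j-1}$, with error at most $2s_j$. Define
$$
\mathcal G_j=\Big\{h\in\mathcal G_{j-1}:\hat L_j(h)\le\min_{\mathcal G_{j-1}}\hat L_j+4s_j\Big\}.
$$
By induction $h^*\in\mathcal G_j$, and every member of $\mathcal G_j$ has loss at most $L(h^*)+8s_j$. A party's stage-$(j+1)$ report is the message of Lemma 3 for $\mathcal G_j$, with $G=\min\{1,8s_j\}$, $s=s_{j+1}$, and fresh coins. It costs $O(r\Lambda^8C)$ bits.

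**The schedule.** Message 1 contains Alice's stage-1 report. For $j\ge2$, message $j$ contains its sender's reports for stages $j-1$ and $j$.

This schedule is feasible. The sender has just received the other party's stage-$(j-1)$ report and can produce his or her own, so the sender knows $\mathcal G_{j-1}$. The recipient first decodes the stage-$(j-1)$ report, then computes the same $\mathcal G_{j-1}$, and then decodes the stage-$j$ report.

If a report gives an improvement, its recipient holds a classifier with loss at most $L(h^*)$. The recipient outputs it if no messages remain. Otherwise the recipient sends its description as the next message, and the protocol stops.

If no report gives an improvement, the final recipient knows the sender's loss on $\mathcal G_{r-1}$ to within $s_r$. Minimizing the estimated total loss gives a hypothesis with loss at most $L(h^*)+2s_r$.

In both cases the excess loss is at most $\epsilon/2$. Lemma 3 is used at most $2r$ times, so the failure probability is at most $0.1$. The total cost is $O(r^2\Lambda_{\mathcal H}^8C)=O(\Lambda_{\mathcal H}^9C)$. For $r=r_*$ we have $2^r-1\ge\log_2(8/\epsilon)$, and hence $C\le16/\epsilon$.

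**A common binary output.** The output $f$ has a description whose length is within the cost bound. Take an evenly spaced grid of $O(1/\epsilon)$ thresholds $t\in[-1,1]$, fine enough that the average of $\operatorname{sign}(f-t)$ is pointwise within $\epsilon/4$ of $f$. One of these binary classifiers has loss at most $L(f)+\epsilon/8$.

The holder of $f$ sends its description, together with his or her own loss at each threshold to accuracy $\epsilon/8$. The other party announces the threshold with the least estimated total loss. The resulting classifier has excess loss at most $\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$. ∎

## F Proof of Prop. 5: Limit of interaction

Let $n=\lfloor1/(7\epsilon)\rfloor$. Deciding whether two subsets of $[n]$ are disjoint or share exactly one element requires $\Omega(n)$ bits of randomized communication (Razborov, 1992).

Given such sets, each party creates three copies of every $i\in[n]$. The labels are $(+1,+1,-1)$ if $i$ is in that party's set, and $(-1,-1,-1)$ otherwise. The pooled label sum $\nu_i$ is $2$ on the intersection and at most $-2$ elsewhere, and
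$$
L(f)=\frac12-\frac1{12n}\sum_i\nu_if(i).
$$
Some singleton over $\mathbb N$ agrees with $\operatorname{sign}(\nu_i)$ on all of $[n]$. If $\nu_if(i)\le0$ for any $i$, then $f$ has excess loss at least $1/(6n)>\epsilon$. A successful output therefore reveals whether the sets intersect. Each example can be encoded in $O(\log n)$ bits, so the cost is $\Omega(n/\log n)$. ∎
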